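# SQWI: Self-timed Q-learning with Whittle Index

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The QWI algorithm learns the Whittle indices of a discounted restless bandit on two preassigned timescales. Its convergence theorem concerns finite arms in which every state-action pair is sampled a positive fraction of the time. In this paper we replace the slow stepsize by a rule that bounds how far the Q-values lag behind the index, and moves the index only as far as this lag allows. Our main result is pathwise: on an indexable arm, the resulting algorithm SQWI converges to the Whittle index whenever Q-learning with a fixed subsidy converges and forgets its initial values. It therefore suffices to sample the pairs infinitely often, in any adaptive order, which is false for every preassigned slow stepsize with infinite sum. We prove this for countable state spaces, allowing unbounded rewards under a growth condition. With cells in place of states, we also prove it for separable metric spaces with bounded continuous rewards and weakly continuous transitions. Under further Hölder, margin and minorization conditions, a suitably tuned variant attains the optimal rate in terms of the cumulative exploration.

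## 1. INTRODUCTION

Many sequential allocation problems are Markov Decision Processes made of independent components that compete for a resource. In the Restless Multi-Armed Bandit Problem (RMABP) these components are called arms, and they evolve whether or not they are served. Whittle [1] proposed to give each state of an arm an index and to serve the arms of largest index. Under suitable conditions this policy is asymptotically optimal [2].

When the model is unknown, the indices must be learned. Robledo, Borkar, Ayesta and Avrachenkov [3] introduced QWI, a discounted counterpart of the scheme in [4]. It updates Q-values with stepsize $\alpha(n)$ and indices with stepsize $\beta(n)=o(\alpha(n))$. Their Proposition 3.1 states almost sure convergence for indexable arms when every state-action pair has positive lower frequency. The proof, for finite arms, appears in [5].

Later work gives a finite-time analysis with neural networks [6] and stability of finite-dimensional two-timescale schemes under Markovian noise [7]. Both keep preassigned timescales. On finite arms one can avoid timescales by estimating the model [8], or by running Q-learning on a fixed grid of subsidies [9], which limits the accuracy to that of the grid. Ordinary Q-learning, for its part, only needs each pair to be sampled infinitely often [10, 11].

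As the main contribution of this paper, we show that learning the index needs no more than this, on infinite state spaces as well. We keep the Q-recursion of QWI and compute $\beta(n)$ from the data, at a constant factor in cost. For indexable discounted arms we obtain:

- a pathwise reduction of index learning to Q-learning with a fixed subsidy (Proposition 3.1);
- convergence on countable spaces, under a growth condition and the usual Q-learning stepsize conditions, with no condition on frequencies (Proposition 3.2);
- convergence on separable metric spaces, for bounded continuous rewards and weakly continuous transitions, with no ergodicity assumption (Proposition 3.3);
- under Hölder, margin and minorization conditions, a rate that adapts to an unknown and possibly vanishing amount of exploration (Proposition 3.4).

The new elements are the slow recursion and the reduction. Our treatment of a fixed subsidy adapts known ideas: the comparison arguments of [11], aggregated Q-learning [12, 13], splitting cells by visit counts [14], waiting for all cells to be covered [12], and relaxed upper limits [15]. Limiting a step by a Lipschitz bound so that it cannot cross a root is also classical, as in sphere tracing [16].

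## 2. RESTLESS MARKOVIAN BANDITS

### 2.1 Problem formulation and relaxation

There are $N$ arms, of which $M$ are activated at each step, with $0<M<N$. Rewards are discounted by $\gamma\in(0,1)$, and we write $H=1/(1-\gamma)$. Whittle's relaxation replaces the constraint by a subsidy $\lambda$ for passivity, after which the arms can be treated separately.

Consider one arm, with state space $\mathcal S$, actions $a\in\{0,1\}$, mean reward $r(s,a)$ and kernel $p(\cdot|s,a)$. We assume throughout the following growth condition.

**(G)** There are a measurable function $w\ge1$ and a number $\rho\in[1,1/\gamma)$ such that, almost surely, the reward received in state $s$ is at most $w(s)$ in absolute value and the next state $y$ satisfies $w(y)\le\rho w(s)$.

Bounded rewards correspond, after scaling, to $w\equiv1$ and $\rho=1$. The condition also holds for arms on $\mathbb N$ with bounded upward jumps and polynomially bounded rewards, such as queues with holding costs: take $w(s)=(c+s)^j$ with $j$ and then $c$ large. Put $K=1/(1-\gamma\rho)$.

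By contraction, the Bellman equation

$$Q(s,a;\lambda)=r(s,a)+(1-a)\lambda+\gamma\int\max_bQ(y,b;\lambda)\,p(dy|s,a)\tag{1}$$

has a unique solution with $Q/w$ bounded. For $r=0$ the solution is $G(a;\lambda)=(1-a)\lambda+\gamma H\lambda^+$. Value iteration started from $G$ shows that $Q$ is nondecreasing and $H$-Lipschitz in $\lambda$, and that

$$|Q(s,a;\lambda)-G(a;\lambda)|\le Kw(s).\tag{2}$$

### 2.2 Whittle index

Let $D(s,\lambda)=Q(s,1;\lambda)-Q(s,0;\lambda)$. This function is $H$-Lipschitz in $\lambda$, and $|D(s,\lambda)+\lambda|\le2Kw(s)$. As in [3], the Whittle index $\lambda^*(s)$ is the solution of

$$D(s,\lambda)=0.\tag{3}$$

By *indexable* we mean that this solution is unique for every $s$. Then $D(s,\cdot)$ is positive to the left of $\lambda^*(s)$ and negative to the right. All arms below are indexable.

## 3. SQWI ALGORITHM DESCRIPTION

The data are transitions $(S_n,A_n,R_n,S'_n)$, $n\ge0$. Let $\mathcal F_n$ contain the history up to and including $(S_n,A_n)$. Given $\mathcal F_n$, the reward $R_n$ has mean $r(S_n,A_n)$ and $S'_n$ has law $p(\cdot|S_n,A_n)$. The choice of $(S_n,A_n)$ may depend on the past in any way. A single trajectory is the case $S_{n+1}=S'_n$.

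We allow any $\mathcal F_n$-measurable gains $\alpha_n(s,a)\in[0,1]$ that vanish unless $a=A_n$ and $w(s)=w(S_n)$. They are called *tabular* if they vanish unless $(s,a)=(S_n,A_n)$.

For each reference state $x$ we keep a table $Q_n^x$, a *lag table* $L_n^x$ and an estimate $\lambda_n(x)$, all initially zero. Put

$$\Delta_n=Q_n^x(x,1)-Q_n^x(x,0),\qquad \ell_n=L_n^x(x,0)+L_n^x(x,1).$$

The updates are

$$Q^x_{n+1}(s,a)=Q^x_n(s,a)+\alpha_n(s,a)\Big[R_n+(1-a)\lambda_n(x)+\gamma\max_bQ^x_n(S'_n,b)-Q^x_n(s,a)\Big],\tag{4}$$

$$\lambda_{n+1}(x)=\lambda_n(x)+u_n,\qquad u_n=\operatorname{sgn}(\Delta_n)\big((1-\gamma)|\Delta_n|-2\ell_n\big)^+,\tag{5}$$

$$L^x_{n+1}(s,a)=L^x_n(s,a)+\alpha_n(s,a)\Big[\gamma\max_bL^x_n(S'_n,b)-L^x_n(s,a)\Big]+|u_n|.\tag{6}$$

Thus (4)–(5) is QWI with a data-dependent $\beta(n)\in[0,1-\gamma]$. Every move of the index adds to the lag, and only new samples reduce it. The last term of (6) is common to all entries and can be stored as one offset.

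Two auxiliary sequences, driven by the same data, are used in the analysis only. The *frozen table* $F_n(s,a;\lambda)$ follows (4) with $\lambda_n(x)$ replaced by a constant $\lambda$, starting from $G(a;\lambda)$. We write $D_n(s,\lambda)=F_n(s,1;\lambda)-F_n(s,0;\lambda)$. The influence of the values held at time $m$ is measured by $U_{m,m}\equiv1$ and

$$U_{m,n+1}(s,a)=(1-\alpha_n(s,a))U_{m,n}(s,a)+\alpha_n(s,a)\,\gamma\max_bU_{m,n}(S'_n,b).$$

We now give the main result.

**PROPOSITION 3.1.** *Fix a state $x$ and any data sequence obeying the bounds in (G). Suppose that, as $n\to\infty$,*

*(i) $D_n(x,\lambda)\to D(x,\lambda)$ for every rational $\lambda$;*

*(ii) $U_{m,n}(x,a)\to0$ for every $m$ and $a$.*

*Then $\lambda_n(x)\to\lambda^*(x)$.*

Both hypotheses concern ordinary Q-learning. We verify them in two settings.

### 3.1 Countable state spaces

Let $\mathcal S_x$ consist of $x$ and the states that can be reached from it.

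**PROPOSITION 3.2.** *Let $\mathcal S$ be countable and the gains tabular. Then $\lambda_n(x)\to\lambda^*(x)$ almost surely on the event that*

$$\sum_n\alpha_n(s,a)=\infty,\qquad\sum_n\alpha_n(s,a)^2<\infty\qquad\text{for all }s\in\mathcal S_x,\ a\in\{0,1\}.$$

If the gain is the reciprocal of the visit count, the condition says only that these pairs are sampled infinitely often. For a nonincreasing $\alpha(n)$, the hypotheses of [3] imply the condition by summation by parts. Section 5.1 shows that no preassigned $\beta(n)$ can replace (5).

### 3.2 Metric state spaces

Let $\mathcal S$ be a separable metric space and $w\equiv1$. Choose nested finite Borel partitions $\mathcal P_0,\mathcal P_1,\dots$ with the following property: for all $x$ and $\varepsilon>0$, once $k$ is large, every cell of $\mathcal P_k$ meeting the ball $B(x,1/k)$ lies in $B(x,\varepsilon)$. The partitions generated by the first $k$ sets of a countable base have this property. Choose integers $m_k\ge2$ with $m_k/\log((k+2)|\mathcal P_k|)\to\infty$.

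Every pair $(s,a)$ starts at level $0$. While at level $k$, it receives gain $1/m_k$ whenever $A_n=a$ and $S_n$ lies in the $\mathcal P_k$-cell of $s$. Otherwise it receives gain $0$. After a *block* of $m_k$ such updates it moves to level $k+1$. At any time, the tables and $\lambda_n$ are constant on the cells of a finite partition, and reference states in one such cell share their tables. The algorithm therefore uses finite memory at each time.

Call a cell *recurrent* if it is sampled infinitely often with each action. Let $Y_k$ be the union of the recurrent cells of $\mathcal P_k$, and let $Y=\bigcap_kY_k$. Our exploration condition is:

**(E)** Every cell that contains $S'_n$ for infinitely many $n$ is recurrent.

On a single trajectory, (E) only asks that both actions keep being tried in the cells that the arm keeps entering. The controller can enforce this whatever the dynamics.

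**PROPOSITION 3.3.** *In this setting, let $r(\cdot,a)$ be continuous and $s\mapsto p(\cdot|s,a)$ weakly continuous. Almost surely on the event (E), for every compact set $\mathcal K$,*

$$\sup_{y\in\mathcal K\cap Y}|\lambda_n(y)-\lambda^*(y)|\to0\qquad\text{and}\qquad|\lambda_n(S'_n)-\lambda^*(S'_n)|\,I\{S'_n\in\mathcal K\}\to0.$$

### 3.3 Rate under irregular exploration

Keep $w\equiv1$ and nested finite partitions. Assume the following, for constants $d\ge0$, $\theta,\kappa\in(0,1]$, $c_0<\infty$ and an integer $q\ge1$.

- **(R1)** $|\mathcal P_k|\le c_02^{dk}$, and for $|\lambda|\le2H$ the oscillation of $Q(\cdot,a;\lambda)$ on each cell of $\mathcal P_k$ is at most $c_02^{-\theta k}$.
- **(R2)** $|D(x,\lambda)|\ge\kappa|\lambda-\lambda^*(x)|$ for all $x$ and all $|\lambda|\le2H$.
- **(R3)** There are $\mathcal F_n$-measurable $\varepsilon_n\in[0,1]$ such that $P(S_{n+q}\in C,A_{n+q}=a\mid\mathcal F_n)\ge\varepsilon_n2^{-dk}$ for all $k$, $C\in\mathcal P_k$ and $a$.

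Condition (R1) holds for dyadic cubes in $[0,1]^d$ if $r$ and $p$ are $\theta$-Hölder, the latter in total variation. For a finite arm with singleton cells, (R1) holds with $d=0$. So does (R2), because $D(x,\cdot)$ is piecewise linear with one zero.

The $\varepsilon_n$ may vanish over long periods and are not known to the algorithm. We call $\Gamma_n=\sum_{t<n}\varepsilon_t$ the *cumulative exploration*.

For the rate we synchronize the levels. Level $k$ consists of $T_k$ *rounds*. In a round, each pair $(C,a)$ with $C\in\mathcal P_k$ receives one block of $m_k=(k+2)\lceil4^{\theta k}\rceil$ updates with gain $1/m_k$, and its further samples are ignored. The round ends when all blocks are complete.

**PROPOSITION 3.4.** *Assume (R1)–(R3) and take $T_k\equiv T\ge70H^2/\kappa$. For every $\delta\in(0,1)$ there is a constant $c$, depending only on $\delta,\gamma,d,\theta,\kappa,c_0,q,T$, such that with probability at least $1-\delta$,*

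$$\sup_x|\lambda_n(x)-\lambda^*(x)|\le c\left(\frac{\log\Gamma_n}{\Gamma_n}\right)^{\theta/(2\theta+d)}\qquad\text{for all $n$ with }\Gamma_n\ge2.$$

*With $T_k=k+1$, which requires no knowledge of $\kappa$, the same holds with $\log^2\Gamma_n$ in place of $\log\Gamma_n$.*

Section 5.3 shows that, for integer $d\ge1$, no estimator improves the order of the first bound.

## 4. PROOFS

### 4.1 The pathwise reduction

Fix the reference state $x$ and omit it where possible. Put $\Lambda=2Kw(x)$ and $\bar D_n=D_n(x,\lambda_n)$. All norms are supremum norms.

**LEMMA 4.1.** *The function $D_n(x,\cdot)$ is $H$-Lipschitz, and $|D_n(x,\lambda)+\lambda|\le\Lambda$. The step $u_n$ is zero or has the sign of $\bar D_n$, and*

$$\big(|\bar D_n|/H-3\ell_n\big)^+\le|u_n|\le\big(|\bar D_n|/H-\ell_n\big)^+.\tag{7}$$

*Moreover $|\lambda_n|\le\Lambda$, $\|L_n\|\le2\Lambda n$, and for $m\le n$,*

$$L_n\le\|L_m\|\,U_{m,n}+\sum_{t=m}^{n-1}|u_t|.\tag{8}$$

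*Proof.* Since $1+\gamma H=H$ and $1+\gamma\rho K=K$, induction shows that $F_n$ is nondecreasing and $H$-Lipschitz in $\lambda$, and that $|F_n-G|\le Kw$. This gives the claims on $D_n$.

Next we show by induction that

$$|Q_n(s,a)-F_n(s,a;\lambda_n)|\le HL_n(s,a).$$

Both sides vanish at $n=0$. The tables $Q_{n+1}$ and $F_{n+1}(\cdot\,;\lambda_n)$ result from the same update, applied to $Q_n$ and $F_n(\cdot\,;\lambda_n)$ respectively. At $(s,a)$ they therefore differ by at most

$$H\Big[(1-\alpha_n(s,a))L_n(s,a)+\alpha_n(s,a)\gamma\max_bL_n(S'_n,b)\Big].$$

Replacing $\lambda_n$ by $\lambda_{n+1}$ adds at most $H|u_n|$, and the total is $HL_{n+1}(s,a)$.

Hence $|\Delta_n-\bar D_n|\le H\ell_n$. With (5), this gives (7) and the sign of $u_n$. It follows that $\lambda_{n+1}$ lies between $\lambda_n$ and $\lambda_n+\bar D_n\in[-\Lambda,\Lambda]$, so $|\lambda_n|\le\Lambda$ for all $n$. Consequently $|u_n|\le2\Lambda$ and $\|L_n\|\le2\Lambda n$. Finally, (8) follows from (6) by induction on $n$. ∎

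**LEMMA 4.2.** *Let $J$ be a compact interval such that $D_n(x,\cdot)$ is positive to its left and negative to its right. Then*

$$\operatorname{dist}(\lambda_{n+1},J)=\big(\operatorname{dist}(\lambda_n,J)-|u_n|\big)^+.$$

*Proof.* If $u_n>0$, then $u_n\le\bar D_n/H$. By the Lipschitz bound, $D_n(x,\cdot)>0$ on $[\lambda_n,\lambda_{n+1})$, so $\lambda_{n+1}\le\max J$. Symmetrically, $u_n<0$ implies $\lambda_{n+1}\ge\min J$. Thus a step from outside $J$ is directed towards $J$, and no step leaves $J$ or jumps over it. ∎

We prove Proposition 3.1 in a form that is uniform over reference states. Given sets of states $X_1\supset X_2\supset\cdots$ and functions $f_n$, write

$$\langle f_n\rangle=\inf_k\,\limsup_{n\to\infty}\,\sup_{y\in X_k}|f_n(y)|,\qquad\text{with }\sup\emptyset=0.$$

**LEMMA 4.3.** *Let $w=w(x)$ on $X_1$. Suppose that $\langle D_n(\cdot,\lambda)-D(x,\lambda)\rangle=0$ for all rational $\lambda$, and that $\langle U_{m,n}(\cdot,a)\rangle=0$ for all $m,a$. Then $\langle\lambda_n(\cdot)-\lambda^*(x)\rangle=0$.*

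*Proof.* Fix $z>0$ and let $J=[\lambda^*(x)-z,\lambda^*(x)+z]$. Choose $\mu>0$ with $|D(x,\cdot)|\ge2\mu$ on $[-\Lambda,\Lambda]\setminus J$. By the Lipschitz bounds and a finite net of rationals, there are $k_0,n_0$ such that

$$|D_n(y,\lambda)-D(x,\lambda)|\le\mu\qquad\text{for }y\in X_{k_0},\ n\ge n_0,\ |\lambda|\le\Lambda.$$

For $|\lambda|>\Lambda$, the sign of $D_n(y,\lambda)$ is that of $-\lambda$. So Lemma 4.2 applies to every reference state $y\in X_{k_0}$ from time $n_0$ on. Also, $|\bar D_n|\ge\mu$ whenever $\lambda_n(y)\notin J$.

Choose recursively $n_{i+1}>n_i$ and $k_{i+1}\ge k_i$ such that

$$2\Lambda n_i\,U_{n_i,n_{i+1}}(y,a)\le\frac{\mu}{12H}\qquad\text{for }y\in X_{k_{i+1}},\ a\in\{0,1\}.$$

Take such a $y$ and suppose that $\lambda_{n_{i+1}}(y)\notin J$. Put $v=\sum_{n_i\le t<n_{i+1}}|u_t|$. By (8), $\ell_{n_{i+1}}\le\mu/(6H)+2v$. By (7), $|u_{n_{i+1}}|\ge\mu/(2H)-6v$. Therefore

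$$v+|u_{n_{i+1}}|\ge\frac{\mu}{12H}.$$

By Lemma 4.2, between times $n_i$ and $n_{i+2}$ the distance to $J$ either becomes zero or falls by at least $\mu/(12H)$. It is at most $2\Lambda$ at time $n_0$. Hence there is an $i$, independent of $y$, such that $\lambda_n(y)\in J$ for all $y\in X_{k_i}$ and $n\ge n_i$. Since $z$ is arbitrary, the lemma follows. ∎

Proposition 3.1 is the case $X_k=\{x\}$.

### 4.2 Proof of Proposition 3.2

We first record a recursion that is used in all the remaining proofs. For fixed $\lambda$, the error $f_n=F_n(\cdot\,;\lambda)-Q(\cdot\,;\lambda)$ satisfies

$$f_{n+1}(s,a)=(1-\alpha_n(s,a))f_n(s,a)+\alpha_n(s,a)\big[\xi_n+\zeta_n(s)+g_n\big],\tag{9}$$

where

$$\xi_n=R_n+(1-A_n)\lambda+\gamma\max_bQ(S'_n,b;\lambda)-Q(S_n,A_n;\lambda),$$

$$\zeta_n(s)=Q(S_n,A_n;\lambda)-Q(s,A_n;\lambda),\qquad|g_n|\le\gamma\max_b|f_n(S'_n,b)|.$$

By (1), $\xi_n$ is a martingale difference. The sequence $f_n=U_{m,n}$, $n\ge m$, also satisfies (9), with $\xi_n=\zeta_n=0$. In both cases $|f_n|\le2Kw$. For a set $O$ we also use the martingale difference

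$$\xi_n^O=I\{S'_n\notin O\}-p(O^c|S_n,A_n).$$

For tabular gains, the term $\zeta_n$ vanishes at each update. Fix a pair $(s,a)$. At its updates, $\xi_n$ and $\xi_n^O$ are bounded. Let $\chi_n$ be either of them. The martingale $\sum_n\alpha_n(s,a)\chi_n$ converges almost surely on $\{\sum_n\alpha_n(s,a)^2<\infty\}$. If also $\sum_n\alpha_n(s,a)=\infty$, summation by parts shows that

$$W_{n+1}=(1-\alpha_n(s,a))W_n+\alpha_n(s,a)\chi_n$$

tends to zero from any starting time. Work on the event of the proposition, and discard the null sets arising from all pairs, all rational $\lambda$ and all finite $O$.

Let $f_n$ be either of the two sequences, and put

$$\bar e=\sup_{s\in\mathcal S_x,\,a}\ \limsup_n\frac{|f_n(s,a)|}{w(s)}\le2K.$$

Fix $s\in\mathcal S_x$, $a$ and $\varepsilon>0$. Choose a finite $O\subset\mathcal S_x$ with $p(O^c|s,a)\le\varepsilon$. At all late updates of $(s,a)$,

$$|g_n|\le\gamma\rho w(s)\big(\bar e+\varepsilon+2K\,I\{S'_n\notin O\}\big)\le\gamma\rho w(s)\big(\bar e+\varepsilon+2K\varepsilon+2K\xi_n^O\big).$$

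Unrolling (9) gives $\limsup_n|f_n(s,a)|\le\gamma\rho w(s)(\bar e+\varepsilon+2K\varepsilon)$. Hence $\bar e\le\gamma\rho\bar e$, so $\bar e=0$. This proves (i) and (ii) of Proposition 3.1. ∎

### 4.3 Proof of Proposition 3.3

Here $K=H$. The Bellman operator preserves bounded continuous functions, so $Q(\cdot,a;\lambda)$ is continuous. Thus $D$ is jointly continuous. Its unique zero $\lambda^*(s)$ lies in $[-2H,2H]$, so $\lambda^*$ is continuous too.

*Noise.* Let $t_1<t_2<\cdots$ be the update times of a given block of level $k$. These are stopping times. For a martingale difference sequence with $|\chi_n|\le c$, define the *block sums*

$$\sum_{i\le j}\frac1{m_k}\Big(1-\frac1{m_k}\Big)^{j-i}\chi_{t_i}I\{t_i<\infty\},\qquad j\le m_k.$$

The squared weights add up to at most $1/m_k$. By the Azuma–Hoeffding inequality, each block sum exceeds $\nu$ in absolute value with probability at most

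$$2\exp\big(-\nu^2m_k/(2c^2)\big).\tag{10}$$

There are $2|\mathcal P_k|m_k$ block sums at level $k$. By the choice of $m_k$ and the Borel–Cantelli lemma, their maximum absolute value tends to zero almost surely as $k\to\infty$. Fix a countable base of $\mathcal S$. We apply this conclusion to $\xi_n$ for all rational $\lambda$, and to $\xi_n^O$ for all finite unions $O$ of base sets. Fix a sample path on which all these conclusions and (E) hold.

*Frozen tables.* Since the partitions are finite, for each $k$ the following hold for all large $n$: we have $S'_n\in Y_k$, and all pairs $(y,a)$ with $y\in Y_k$ have completed level $k$.

Put $X_k(x)=B(x,1/k)\cap Y_k$. For either sequence $f_n$ in (9), let $e(x)=\langle\max_a|f_n(\cdot,a)|\rangle$, computed with these sets. Let $\bar e=\sup_xe(x)\le2H$.

Fix $x$ and $\varepsilon>0$. Every state $y$ has a base neighbourhood $O_y$ and an integer $k(y)$ such that $|f_n|\le\bar e+\varepsilon$ on $O_y\cap Y_{k(y)}$ for all large $n$. The sets $O_y$ form a countable cover of $\mathcal S$. So some finite union $O$ of them has $p(O^c|x,a)<\varepsilon$ for both actions. Since $O$ is open and $p$ is weakly continuous, this inequality holds on a neighbourhood of $x$. Furthermore, from some time $n_0$ on,

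$$|g_n|\le\gamma(\bar e+\varepsilon)+2H\big(p(O^c|S_n,A_n)+\xi_n^O\big).$$

Choose $k\ge n_0$ so large that:

- on each cell of $\mathcal P_k$ meeting $B(x,1/k)$, we have $p(O^c|\cdot,a)<\varepsilon$, and the oscillation of $Q(\cdot,a;\lambda)$ is at most $\varepsilon$;
- all block sums of $\xi_n$ and $\xi_n^O$ at levels $k$ and above are at most $\varepsilon$ in absolute value.

Let $k'>k$ and $y\in X_{k'}(x)$. Unroll (9) at $(y,a)$ from the start of level $k$, which occurs after time $n_0$. Each complete block multiplies earlier contributions by at most $\exp(-1)$. So each of the two noises contributes at most $\varepsilon(1+\sum_{i\ge0}\exp(-i))\le3\varepsilon$. For all large $n$, uniformly in $y$, we obtain

$$|f_n(y,a)|\le2H\exp(k-k')+\gamma(\bar e+\varepsilon)+4(1+2H)\varepsilon.$$

Let $k'\to\infty$ and then $\varepsilon\to0$. This gives $e(x)\le\gamma\bar e$ for every $x$, and hence $\bar e=0$.

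*Indices.* By the continuity of $D$, Lemma 4.3 now applies at every $x$ with the sets $X_k(x)$. Given $z>0$, each $x$ therefore has a $k(x)$ such that $|\lambda_n-\lambda^*|\le z$ on $X_{k(x)}(x)$ for all large $n$. Cover $\mathcal K$ by finitely many balls $B(x,1/k(x))$, and let $k$ be the largest of the corresponding $k(x)$. Then $|\lambda_n-\lambda^*|\le z$ on $\mathcal K\cap Y_k$ for all large $n$. Both claims follow, because $Y\subset Y_k$ and eventually $S'_n\in Y_k$. ∎

### 4.4 Proof of Proposition 3.4

Put $h_k=2^{-\theta k}$ and $\sigma=1-1/(2H)$. Note that $h_{k+1}\ge h_k/2$, $\Lambda=2H$, and $(1-1/m_k)^{m_k}\in[1/4,1/2]$. Let $k_0$ be the first level with $T_k\ge70H^2/\kappa$. The constant $c$ may change from line to line.

*Step 1: frozen tables.* The variables $\xi_n$ are bounded and $H$-Lipschitz in $\lambda\in[-2H,2H]$. Apply (10) on a grid of subsidies of spacing $h_k$. At level $k$ there are at most $c2^{ck}$ block sums to consider, and $h_k^2m_k\ge k+2$. So, with probability at least $1-\delta/2$, all block sums of level $k$ are at most $\nu_k=ch_k$ in absolute value, for all $k$ and all $|\lambda|\le2H$. By (R1) we may also assume $|\zeta_n|\le\nu_k$ at each update.

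Consider a round of level $k$ that starts with $\|f\|=\eta$. Subtract from each entry of $f_n$ its current block sum, and call the result $Z_n$. By (9), an update averages an entry of $Z_n$ with a number of absolute value at most $\gamma\|Z_n\|+2\nu_k$.

By induction, $\|Z_n\|\le\eta+2H\nu_k$ throughout the round. The numbers being averaged in are thus at most $\gamma\eta+2H\nu_k$ in absolute value, and by the end of the round they carry weight at least $1/2$. Therefore

$$\|f\|\le\eta+3H\nu_k\ \text{ during the round},\qquad\|f\|\le\sigma\eta+3H\nu_k\ \text{ at its end}.\tag{11}$$

For $k\ge k_0$ we have $\sigma^{T_k}\le1/4$. Since $\|f\|\le2H$ always, induction on $k$ gives $\|f\|\le ch_k$ throughout level $k$. Thus, for $z_k=ch_k$ with a suitable $c$,

$$|D_n(x,\lambda)-D(x,\lambda)|\le\kappa z_k\qquad\text{during level $k$, for all $x$ and }|\lambda|\le2H.$$

Applied to $U$ with $\nu_k=0$, (11) also shows that $U_{m,n}\le\sigma$ when $[m,n)$ is a round.

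*Step 2: the lag limits the movement.* Suppose $|\bar D_t|\le Hz$ on a time interval contained in one round. We claim that $\sum_t|u_t|\le4z$ on that interval.

Let $t$ be the last time in the interval with $u_t\ne0$. By (6), $L_t(x,0)$ is at least one quarter of the sum of the earlier $|u|$ in the interval, since the factors $1-\alpha$ of one block have product at least $1/4$. By (7), $L_t(x,0)+|u_t|\le z$. The claim follows.

Since $|\bar D_t|\le4H$ always, the total movement $v=\sum_t|u_t|$ in a round is at most $16$. Let $\bar L$ and $\bar L'$ be the values of $\|L\|$ at the start and end of the round. By (8),

$$\bar L'\le\sigma\bar L+v.\tag{12}$$

In particular, $\bar L\le32H$ at the start of every round.

*Step 3: the index.* At level $k$ let $J=[\lambda^*(x)-z_k,\lambda^*(x)+z_k]$. By (R2) and Step 1, Lemma 4.2 applies. Moreover $|\bar D_t|\ge\kappa\operatorname{dist}(\lambda_t,J)$, and $|\bar D_t|\le2Hz_k$ when $\lambda_t\in J$.

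Let $E$ and $E'$ be the distances to $J$ at the start and end of a round. The steps up to and including the one entering $J$, if any, have total length at most $E-E'+2z_k$. By Step 2, the later steps have total length at most $8z_k$. So

$$E'\le E-v+10z_k.$$

By (7), the first step of the round alone gives $v\ge\kappa E/H-6\bar L$. As $v\ge0$, it follows that $v\ge(\kappa E/H-6\bar L)/(24H)$. Put $\Phi=2E+\bar L$ and $\Phi'=2E'+\bar L'$. Together with (12), these inequalities give

$$\Phi'\le\Phi-v-\frac{\bar L}{2H}+20z_k\le\Big(1-\frac{\kappa}{48H^2}\Big)\Phi+20z_k.$$

For $k\ge k_0$, the contraction factor over $T_k$ rounds is at most $\exp(-70/48)<1/4$. Shrinking $J$ at the change of level adds at most $2z_k$ to $\Phi$, and $\Phi\le40H$ always. By induction, $\Phi\le ch_k$ at the start of level $k$. The distance to $J$ does not increase within a level, so

$$\sup_x|\lambda_n(x)-\lambda^*(x)|\le ch_k\qquad\text{throughout level }k.\tag{13}$$

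*Step 4: the length of a round.* Let a round of level $k$ start at the stopping time $\tau$, and fix $(C,a)$. Put $I_t=I\{S_t\in C,A_t=a\}$ and $p_t=\varepsilon_t2^{-dk}$. By (R3), $\mathbb E[\exp(p_t/2-I_{t+q})\mid\mathcal F_t]\le1$.

Along each of the $q$ progressions $t=\tau+j,\tau+j+q,\dots$, with $0\le j<q$, the products of these variables form a nonnegative supermartingale. By the maximal inequality, outside an event of probability $q\exp(-cm_k)$,

$$\frac12\sum_{\tau\le t<n}p_t\le\sum_{\tau\le t<n}I_{t+q}+qcm_k\qquad\text{for all }n.$$

For large $c$, the exceptional probabilities over all levels, rounds and pairs add up to at most $\delta/2$. As long as the round continues, some pair has fewer than $m_k$ samples. So $\Gamma$ increases by at most $cm_k2^{dk}$ in the round. Summing over rounds and levels, at every time $n$ of level $k$,

$$\Gamma_n\le c\,T_k(k+2)\,2^{(2\theta+d)k}.$$

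If $2^{(2\theta+d)k}\ge\Gamma_n$, then (13) already gives the result. Otherwise $k+2\le c\log\Gamma_n$, and the last display together with (13) gives both stated bounds. ∎

## 5. EXAMPLES

### 5.1 A preassigned slow stepsize fails

Take two states $x$ and $y$. Both actions in $x$ lead to $y$. In $y$, the passive action stays and the active action leads to $x$. All rewards are zero, except for a fair $\pm1$ reward at $(x,1)$. Then $D(\cdot,\lambda)=-\lambda$, so the arm is indexable.

Run QWI with positive gains at the sampled pair and any deterministic $\beta(n)\ge0$ with $\sum_n\beta(n)=\infty$. The controller repeats the following cycle. It visits all four pairs, ending with $(x,1)$. At this point $\Delta_n\ne0$ with conditional probability at least $1/2$. If so, it stays passive in $y$ until $\lambda_n(x)$ has moved by $1$. This takes finite time, because $\Delta_n$ does not change meanwhile.

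Every pair is sampled infinitely often, yet almost surely $\lambda_n(x)$ does not converge. On the same data, SQWI with reciprocal visit counts as gains converges by Proposition 3.2.

### 5.2 Learning while controlling

Consider $N$ arms with compact state spaces, each satisfying the model assumptions of Proposition 3.3 and running its own copy of SQWI. Choose $k_n\uparrow\infty$ with $|\mathcal P^i_{k_n}|=o(n)$ for each arm $i$. Let $V_n^i$ count the visits of arm $i$, up to and including time $n$, to its current cell of $\mathcal P^i_{k_n}$.

With probability $\pi_n=\max_i(V_n^i)^{-1/2}$, activate $M$ arms uniformly at random. Otherwise activate the $M$ arms with the largest estimated indices.

At the $j$-th visit to a fixed cell, for large $j$, each action has probability at least $1/(N\sqrt j)$. The conditional Borel–Cantelli lemma then gives (E). On the other hand, grouping the times $t\le n$ by the cells of $\mathcal P^i_{k_n}$ gives

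$$\sum_{t\le n}\pi_t\le\sum_i2\sqrt{(n+1)|\mathcal P^i_{k_n}|}=o(n).$$

Almost surely, therefore, the fraction of random steps tends to zero. At all other steps, by Proposition 3.3, each active arm has a true index at least that of each passive arm, up to an error that tends to zero. No irreducibility or mixing assumption is involved.

### 5.3 The rate cannot be improved

We adapt the classical lower bound for regression [17]. Let the states be independent and uniform on $[0,1]^d$, $d\ge1$, whatever the actions. The passive reward is $0$, and the active reward is $\pm1$ with mean $\varphi(s)$. Let $A_0=0$, and let $A_{t+1}=1$ independently with deterministic probability $\varepsilon_t\le1/2$. Then $\lambda^*=\varphi$. If $\varphi$ is $\theta$-Hölder with constant at most $1$ in the maximum norm, (R1)–(R3) hold for dyadic cubes with $c_0=\kappa=q=1$.

Divide $[0,1]^d$ into cubes $C_j$ of side $h$, where $1/h=\lceil2(\Gamma_n/\log\Gamma_n)^{1/(2\theta+d)}\rceil$. Put $\varphi_j(s)=\frac12\operatorname{dist}(s,\mathbb R^d\setminus C_j)^\theta$. These functions are $\frac12(h/2)^\theta$ apart in supremum norm.

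The law of the first $n$ transitions under $\varphi_j$ has Kullback–Leibler divergence at most $\Gamma_nh^{2\theta+d}/4\le\frac18\log\Gamma_n$ from their law under $\varphi=0$. The logarithm of the number of cubes is at least $\frac13(\log\Gamma_n-\log\log\Gamma_n)$. By Fano's inequality, once $\Gamma_n$ is large, every estimator has error at least $\frac14(h/2)^\theta$ with probability at least $1/2$ on one of these arms. This matches the first bound of Proposition 3.4 up to a constant.

## 6. CONCLUSIONS

Adding one table to QWI removes the need for a preassigned slow timescale. The index then converges whenever Q-learning with a fixed subsidy converges and forgets its initial values. For indexable discounted arms, this replaces positive sampling frequencies by infinitely many samples. It also extends convergence to countable arms under a growth condition, and to weakly continuous arms with bounded continuous rewards.

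The guarantees concern the slow recursion (5), not the original one, and we have not studied its numerical behaviour. Extending the method to the average reward criterion remains open, since the lag table decays through the discount factor.

## 7. REFERENCES

[1] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A, 287–298 (1988).

[2] R.R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability* 27, 637–648 (1990).

[3] F. Robledo, V. Borkar, U. Ayesta and K. Avrachenkov. QWI: Q-learning with Whittle index. *ACM SIGMETRICS Performance Evaluation Review* 49(2) (2022).

[4] K. Avrachenkov and V.S. Borkar. Whittle index based Q-learning for restless bandits with average reward. *Automatica* 139 (2022).

[5] F. Robledo Relaño, V. Borkar, U. Ayesta and K. Avrachenkov. Tabular and deep learning for the Whittle index. arXiv:2406.02057 (2024).

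[6] G. Xiong and J. Li. Finite-time analysis of Whittle index based Q-learning for restless multi-armed bandits with neural network function approximation. *NeurIPS* (2023).

[7] V. Mahadevan, C. Chen, S.D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172 (2026).

[8] J. Charles-Rebuffé, N. Gast and B. Gaujal. Model-based learning of Whittle indices. arXiv:2511.20397 (2025).

[9] J. Fu, Y. Nazarathy, S. Moka and P.G. Taylor. Towards Q-learning the Whittle index for restless bandits. *Australian and New Zealand Control Conference* (2019).

[10] C.J.C.H. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 279–292 (1992).

[11] J.N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 185–202 (1994).

[12] D. Shah and Q. Xie. Q-learning with nearest neighbors. *NeurIPS* (2018).

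[13] A.D. Kara, N. Saldi and S. Yüksel. Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research* 24 (2023).

[14] S.R. Sinclair, S. Banerjee and C.L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151 (2019).

[15] G. Barles and P.E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4, 271–283 (1991).

[16] J.C. Hart. Sphere tracing: A geometric method for the antialiased ray tracing of implicit surfaces. *The Visual Computer* 12, 527–545 (1996).

[17] C.J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053 (1982).
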